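# Infeasible quadratic programs and the hierarchical ADMM: a sharp threshold for any number of priority levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraints imposed on a learned policy may conflict, and must then be ranked. A recent proposal encodes the ranking in the penalties of the augmented Lagrangian method and suggests doing the same in the alternating direction method of multipliers (ADMM). We study this question for convex piecewise linear-quadratic problems with a nonempty bounded solution set, assuming exact subproblem solves and a constant top-level penalty. The number of levels is arbitrary, and each level may be infeasible. For logarithmico-exponential penalty schedules whose consecutive levels have vanishing ratios, ADMM approaches the lexicographic solution set on all such problems if and only if $k$ times the smallest penalty tends to infinity, where $k$ is the iteration count. Above this threshold we prove a last-iterate rate. Otherwise, and in particular for the schedule used in the original proposal, ADMM fails on a feasible linear program in one variable. If the penalty is instead kept fixed and only the multiplier steps are ranked, any nonsummable steps with vanishing ratios suffice.

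## I. INTRODUCTION

Constrained imitation learning (IL) fits a policy to demonstrations while imposing safety or actuation constraints at the recorded states. When these constraints cannot all hold, the important ones should prevail. Suppose that the policy is linear in a parameter $u\in\mathbb R^n$ and that the constraints are sorted into $m\ge2$ levels, level 1 being the most important:

$$
\underset{u}{\text{minimize}}\quad f(u)\qquad\text{s.t.}\quad C_j(u)\in\mathcal K_j,\quad j=1,\dots,m. \tag{1}
$$

The function $f$ collects the imitation loss, the regularizer and the indicator of the admissible parameters. The maps $C_j$ are affine and the sets $\mathcal K_j$ are polyhedra. The desired policy minimizes $\operatorname{dist}(C_1(u),\mathcal K_1)$ first, then $\operatorname{dist}(C_2(u),\mathcal K_2)$, and so on, with $f$ last. In robot control this is known as hierarchical quadratic programming [10].

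We work with the more general two-block form

$$
\underset{u,\,y}{\text{minimize}}\quad f(u)+g(y)\qquad\text{s.t.}\quad C(u)-E(y)=0. \tag{2}
$$

All spaces are finite-dimensional, $C$ and $E$ are affine, and the residual $s=C(u)-E(y)$ is split into levels $s_1,\dots,s_m$. Problem (1) is the case where $E$ is the identity and $g$ is the indicator of $\mathcal K_1\times\dots\times\mathcal K_m$.

The functions $f$ and $g$ are proper, convex and piecewise linear-quadratic (PLQ): their domains are finite unions of polyhedra, on each of which they are polynomials of degree at most two. This covers linear and convex quadratic programs, as well as $\ell_1$, hinge and Huber terms.

The attainable residuals form the polyhedron $\mathcal S=C(\operatorname{dom}f)-E(\operatorname{dom}g)$. For $j=1,\dots,m$ in turn, let $\bar s_j$ be the element of least norm of
$$\{s_j \mid s\in\mathcal S,\ s_i=\bar s_i\text{ for } i<j\}.$$
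The *lexicographic closest feasible problem* is

$$
\underset{u,\,y}{\text{minimize}}\quad f(u)+g(y)\qquad\text{s.t.}\quad C(u)-E(y)=\bar s, \tag{3}
$$

and $X^\star$ denotes its solution set. We ask when a single run of ADMM solves (3) without knowing $\bar s$.

### A. Related Works

[1] introduces the hierarchical augmented Lagrangian method (ALM), in which two groups of constraints receive nonsummable penalties whose ratio tends to zero. It builds on the one-penalty theory of infeasible problems in [2], [3], [4]. Its convergence argument rests on the assertion that the residuals track the weighted least-norm residual. Its authors suggest that their results should extend to ADMM and leave this open. We take the question and the idea of tracking from [1], but do not use its theorem. The method of [5] also treats ranked constraints, by minimizing the augmented Lagrangian of an explicitly shifted problem at each iteration.

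[6] and [7] analyze ADMM and Douglas–Rachford splitting on infeasible problems with a fixed penalty, which corresponds to one level. [8] and [9] allow variable penalties on problems with a saddle point, but keep them bounded and bounded away from zero. This excludes the unbounded ratios used to create a strict ranking.

[10] solves hierarchical least-squares problems with an active-set method, and [11] applies ADMM to one level at a time. Short multiplier steps in ADMM are studied in [12] for feasible problems. Separating time scales is a classical device [13], used for lexicographic reinforcement learning in [14].

Our proofs borrow several ideas. The decrease of the fixed-point residual of ADMM at constant penalty is known [15]. The uniform bound on weighted projections comes from [16], [17], and the limit of widely separated weights is the layered least-squares solution of [18]. The last step of Lemma 8 follows Pazy's analysis of nonexpansive iterations [19].

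### B. Contribution

We assume throughout that $X^\star$ is nonempty and bounded, that the subproblems are solved exactly, and that the top-level penalty is constant.

First, we determine exactly which logarithmico-exponential schedules with vanishing ratios make hierarchical ADMM correct on all such PLQ problems: the smallest penalty must decay more slowly than $1/k$. In that case we prove a tracking estimate and a last-iterate rate. No strong convexity, rank condition or strict complementarity is needed.

Second, we show that the extension suggested in [1] is false under the step-size conditions of [1]. The schedule of its experiments gives a counterexample.

Third, we show that those conditions do suffice if the ranking is moved from the penalties to the multiplier steps. The steps then need not be monotone or given by a formula. To our knowledge, these are the first convergence theorems for one run of ADMM on a strict hierarchy of infeasible constraints.

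## II. The ADMM algorithm for ranked infeasible constraints

For a positive diagonal matrix $P$, the augmented Lagrangian of (2) is

$$
L_P(u,y,\lambda)=f(u)+g(y)+\langle\lambda,s\rangle+\tfrac12\langle Ps,s\rangle,\qquad s=C(u)-E(y). \tag{4}
$$

Let $\Gamma_k=\operatorname{diag}(\gamma_{1,k}I,\dots,\gamma_{m,k}I)$, with one block per level.

> **Algorithm 1** Hierarchical ADMM
>
> **Require:** initial $y^0,\lambda^0$, step matrices $\Gamma_k$, penalty matrices $P_k$
>
> **for** $k=0,1,\dots$ **do**
> 1. $u^k\in\arg\min_u L_{P_k}(u,y^k,\lambda^k)$
> 2. $y^{k+1}\in\arg\min_y L_{P_k}(u^k,y,\lambda^k)$
> 3. $s^k\gets C(u^k)-E(y^{k+1})$
> 4. $\lambda^{k+1}\gets\lambda^k+\Gamma_ks^k$

The choice $P_k=\Gamma_k$, which we call *ranked penalties*, is the direct counterpart of the method of [1]. We call $P_k=\gamma_{1,k}I$ the *fixed-penalty* choice.

**Hypothesis 1.** The functions $f$ and $g$ are proper, convex and PLQ, and $X^\star$ is nonempty and bounded.

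This is the no-recession-direction assumption of [1]. It holds in (1) whenever the PLQ function $f$ is level bounded, and it makes both subproblems solvable.

**Hypothesis 2.** All $\gamma_{j,k}$ are positive, $\gamma_{1,k}=\gamma_1$ is constant, and
$$\rho_k:=\max_{j<m}\ \gamma_{j+1,k}/\gamma_{j,k}\to0 .$$

We call a function of $k$ *regular* if it is logarithmico-exponential: for large $k$ it is built from $k$ and real constants by finitely many arithmetic operations, exponentials and logarithms. An example is $c(k+1)^{-a}\log^b(k+2)$. We write
$$\sigma^k=\arg\min_{s\in\mathcal S}\ \langle\Gamma_ks,s\rangle$$
for the weighted least-norm residual, and $|\cdot|$ for the Euclidean norm.

**Theorem 3 (ranked penalties).** *Let $m\ge2$ and $P_k=\Gamma_k$. Assume that Hypothesis 2 holds and that each sequence $(\gamma_{j,k})_k$ is regular.*

*(i) If $k\gamma_{m,k}\to\infty$, then for every problem satisfying Hypothesis 1 and every initialization,*

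$$
\sum_{j=1}^m\gamma_{j,k}\,|s_j^k-\sigma_j^k|^2=O(1/k), \tag{5}
$$

$$
\operatorname{dist}\big((u^k,y^{k+1}),X^\star\big)=O\big((k\gamma_{m,k})^{-1/2}+\rho_k\big). \tag{6}
$$

*(ii) Otherwise there is a feasible linear program of the form (1), with $u\in\mathbb R$ and a unique solution, and an initialization with $\lambda^0=0$, for which $u^k$ does not converge to that solution.*

*Proof.* See Appendix A for (i) and Appendix C for (ii). ∎

For $\gamma_{j,k}=(k+1)^{-a_j}$ with $0=a_1<\dots<a_m$, the method is therefore correct on all these problems exactly when $a_m<1$. The choice $a_j=(j-1)/(m+1)$ gives the rate $O(k^{-1/(m+1)})$.

**Theorem 4 (fixed penalty).** *Let $P_k=\gamma_1I$. Assume Hypotheses 1 and 2, and $\sum_k\gamma_{m,k}=\infty$. Then, for every initialization, $s^k\to\bar s$ and $\operatorname{dist}((u^k,y^{k+1}),X^\star)\to0$.*

*Proof.* See Appendix B. ∎

**Remark 5.** Suppose that in (1) the function $f$ is quadratic and the $\mathcal K_j$ are boxes. With a fixed penalty, line 1 solves a linear system whose matrix never changes, and line 2 clips coordinates. One factorization then serves the whole hierarchy.

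The divergence condition in Theorem 4 cannot be dropped. For $f(u)=u$ with the single constraint $u=0$ at level $m$, the iteration is $u^{k+1}=(1-\gamma_{m,k}/\gamma_1)u^k$.

## III. Toy example

Consider one scalar command $u$ and the objective $f=0$. The top level is an actuator limit, and the bottom level asks for a zero command:

$$
C_1(u)=u\in[-1,1],\qquad C_m(u)=\kappa u\in\{0\},\qquad\kappa>0. \tag{7}
$$

Any intermediate level carries the trivial constraint $0\in\{0\}$. The unique solution is $u=0$. The hierarchical ALM started from zero multipliers finds it in one iteration. Put $\omega_k=\kappa^2\gamma_{m,k}/\gamma_1$.

**Proposition 6.** *Suppose that $\gamma_{1,k}=\gamma_1$ is constant and that $1/\omega_k-1/\omega_{k-1}\ge3$ for all large $k$. Run Algorithm 1 on (7) with ranked penalties, from $\lambda^0=0$, $0<|y_1^0|\le1$ and $y_j^0=0$ for $j>1$. Then $u^k\not\to0$.*

The proof is in Appendix C. The experiments of [1] use the penalties $15$ and $5/(k+1)$. With $\kappa=1$ these give $1/\omega_k=3(k+1)$, so the proposition applies. By Theorem 4, the same two sequences succeed when the second is used only as a multiplier step.

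The following heuristic explains the threshold. While the actuator limit is inactive, its penalty ties each iterate to the previous one, and
$$u^k-2u^{k-1}+u^{k-2}=-\omega_ku^k .$$
This is an oscillator with a softening spring. The classical Liouville–Green approximation predicts that softening multiplies the amplitude by $\omega_k^{-1/4}$, while the implicit step damps it by $\exp(-\frac12\sum_{i\le k}\omega_i)$. The two effects are comparable when $\omega_k$ has order $1/k$.

## IV. CONCLUSION

On convex PLQ problems with a nonempty bounded solution set, one run of ADMM can enforce any number of strict priorities. With regular ranked penalties, a constant top penalty and vanishing ratios, it does so on all such problems exactly when $k\gamma_{m,k}\to\infty$. With a fixed penalty and ranked multiplier steps, $\sum_k\gamma_{m,k}=\infty$ is enough.

The proofs rely on polyhedrality and exact subproblem solves. They do not cover neural-network policies, and a curved constraint such as the acceleration bound of [1] must be replaced by a polygon. The counterexample has a zero objective, so we do not claim that the threshold is necessary within the smaller class of strongly convex problems.

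## Appendix A. Proof of the main theorem

We write $\Delta x^k=x^{k+1}-x^k$ and $\|x\|_k^2=\langle\Gamma_kx,x\rangle$, and $\Pi_V$ is the Euclidean projector onto a subspace $V$. The sign $\lesssim$ hides a factor independent of $k$ and of the path parameter $t$ used below. All estimates are for large $k$. Dividing the objective, multipliers and penalties by $\gamma_1$, we assume $\gamma_1=1$ in all appendices.

**Tools.** We use the following published facts.

- **(T1)** [20, 10.21, 10.22, 11.16, 11.32]. A proper convex PLQ function has a polyhedral domain, is subdifferentiable on it, and is Lipschitz on its bounded subsets. It attains its infimum if that is finite. Sums, affine compositions and partial minimizations stay in this class when they are proper. Affine constraints always admit multipliers.
- **(T2)** [20, 12.30]. The graph of its subdifferential is a finite union of polyhedra, and its proximal map is piecewise affine. On each of finitely many full-dimensional polyhedra covering the space, this map has the form $w\mapsto Jw+c$. Since it is the nonexpansive gradient of a convex function, $J$ is symmetric and $0\preceq J\preceq I$.
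- **(T3)** [21]. For a polyhedron $T$ and an affine map $\Lambda$, there is $H$ such that $\operatorname{dist}(x,T\cap\Lambda^{-1}(v))\le H|\Lambda x-v|$ for all $x\in T$ and $v\in\Lambda(T)$.
- **(T4)** [16], [17]. For a fixed subspace $V$, the $\Gamma$-orthogonal projectors onto $V$ are bounded in Euclidean norm, uniformly over all positive diagonal $\Gamma$.
- **(T5)** [22]. Regular functions form a field closed under differentiation. Each is eventually monotone and of constant sign, and so has a limit in $[-\infty,\infty]$. Hence a finite system of linear equations and inequalities in regular functions is eventually always true or eventually always false.

**Reduction.** By Hypothesis 1, $f+g$ has no nonzero recession direction along which the residual is constant. So for each $s\in\mathcal S$, the minimizers of $f+g$ with residual $s$ form a nonempty bounded set. Let $p(s)$ be the minimum value. For the same reason, the minima
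$$F(a)=\min\{f(u)\mid C(u)=a\},\qquad G(b)=\min\{g(y)\mid E(y)=b\}$$
are attained when they are not $+\infty$. The functions $F,G,p$ are proper, convex and PLQ, and $\mathcal S=\operatorname{dom}F-\operatorname{dom}G$. We put $a^k=C(u^k)$ and $b^k=E(y^k)$.

The following error bound is of the type proved in [23].

**Lemma 7.** *Let $\mathcal T$ be the set of $(u,y,d)$ for which there is $\nu$ such that $u$ minimizes $f+\langle\nu+d,C(\cdot)\rangle$ and $y$ minimizes $g-\langle\nu,E(\cdot)\rangle$. The following bounds hold uniformly over $(u,y,d)\in\mathcal T$, with $s=C(u)-E(y)$.*

*(a) If $|d|$ is small enough, then $|u|+|y|\lesssim1+|s|$.*

*(b) If $|d|+|s-\bar s|$ is small enough, then $\operatorname{dist}((u,y),X^\star)\lesssim|d|+|s-\bar s|$.*

*Proof.* By (T2), $\mathcal T$ is a finite union of polyhedra. Let $T$ be one that contains $(u,y,d)$. Affine images of polyhedra are closed. So if $|d|$ is small enough, $T$ contains a point with third component zero. Fix one such point for each $T$ and call its residual $s'$.

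Every point of $T$ with third component zero and residual $s'$ minimizes $f+g$ at that residual. These points form a bounded set, and (T3) gives (a). Under the assumption of (b) we can take $s'=\bar s$, and (T3) gives (b). ∎

We now assume the hypotheses of Theorem 3(i).

**Step 1: weighted least-norm residuals.** By (T5), the sequences $\gamma_{j,k}$ and $\gamma_{m,k}/\gamma_{j,k}$ are eventually nonincreasing and at most 1, while $k\gamma_{j,k}$ is eventually nondecreasing. Therefore

$$
|\Delta\gamma_{j,k}|\le\gamma_{j,k}/k,\qquad|\Gamma_kx|\le\|x\|_k,\qquad|x|^2\le\|x\|_k^2/\gamma_{m,k}. \tag{8}
$$

For an affine space $\mathcal A$ with direction $V$, let $\sigma_{\mathcal A}^k$ be its point of least norm $\|\cdot\|_k$. Let $Q$ be the $\Gamma_k$-orthogonal projector onto $V$. For $x\in\mathcal A$ we have $x-\sigma^k_{\mathcal A}=Qx$, and $\Gamma_kQ=Q^\top\Pi_V\Gamma_k$. Thus (T4) gives

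$$
|\sigma^k_{\mathcal A}|\lesssim1,\qquad|\Gamma_k(x-\sigma^k_{\mathcal A})|\lesssim|\Pi_V\Gamma_kx|\quad\text{for }x\in\mathcal A. \tag{9}
$$

The coordinates of $\sigma^k_{\mathcal A}$ are rational in the $\gamma_{j,k}$, so they are bounded regular functions. Every bounded regular function $h$ satisfies

$$
\sum_k|\Delta h|<\infty,\qquad|\Delta h|\lesssim|h(k)|/k+1/k^2. \tag{10}
$$

The first bound follows from monotonicity. For the second, suppose $h$ is not eventually zero. If $kh'/h$ has a finite limit, the bound is immediate. The limit cannot be $+\infty$, since $h$ is bounded. If it is $-\infty$, then $h=O(k^{-2})$.

The point $\sigma^k$ lies in the relative interior of a face $\Phi$ of $\mathcal S$ exactly when $\sigma^k_{\operatorname{aff}\Phi}$ does and $-\Gamma_k\sigma^k_{\operatorname{aff}\Phi}$ belongs to the normal cone of that face. The two points then coincide. By (T5), the same face $\Phi$ works for all $k\ge k_0$. In particular $\sigma^k$ has bounded regular coordinates, and it converges to some $\sigma^\infty\in\Phi$.

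We show that $\sigma^\infty=\bar s$. Put $w=\bar s-\sigma^\infty$ and suppose that $w_i=0$ for $i<j$. For large $k$ we have $\sigma^k+w/2\in\mathcal S$. Indeed, slacks that vanish at $\sigma^\infty$ do not decrease along $w$, and the others are positive at $\sigma^\infty+w/2$. Hence $\langle\Gamma_k\sigma^k,w\rangle\ge0$. Dividing by $\gamma_{j,k}$ and passing to the limit gives $\langle\sigma_j^\infty,\bar s_j-\sigma_j^\infty\rangle\ge0$. So $|\sigma_j^\infty|\le|\bar s_j|$, which forces $w_j=0$.

For the rate, let $V$ be the direction of $\operatorname{aff}\Phi$ and let
$$V_j=\{w_j\mid w\in V,\ w_i=0\text{ for }i<j\}.$$
Each element of $V_j$ comes from such a $w$ of comparable norm. So $\Gamma_k\sigma^k\perp V$ gives $|\Pi_{V_j}\sigma_j^k|\lesssim\rho_k$, and in the limit $\Pi_{V_j}\bar s_j=0$. The linear map $w\mapsto(\Pi_{V_j}w_j)_j$ is injective on $V$, as the first nonzero block of $w$ shows. Applying it to $\sigma^k-\bar s$ yields

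$$
|\sigma^k-\bar s|\lesssim\rho_k. \tag{11}
$$

Finally, define
$$q_k(x)=\|x\|_{k+1}^2-\|x\|_k^2,\qquad\phi_{\mathcal A}(k)=\|\sigma_{\mathcal A}^k\|_k^2-\|\sigma^k\|_k^2 .$$
By (8), $|q_k(x)|\le\|x\|_k^2/k$. Pythagoras' theorem and (10) give

$$
q_k(\sigma^k_{\mathcal A})-\Delta\big(\|\sigma^k\|_k^2\big)=\Delta\phi_{\mathcal A}+\|\Delta\sigma^k_{\mathcal A}\|_{k+1}^2\lesssim\frac{|\phi_{\mathcal A}(k)|}k+\frac1{k^2}. \tag{12}
$$

**Step 2: an energy balance.** Put $r^k=a^k-b^k$ and $\mu^k=\lambda^k+\Gamma_kr^k$. For $k\ge1$, the algorithm gives
$$-\mu^k\in\partial F(a^k),\quad\lambda^k\in\partial G(b^k),\quad r^k=s^k+\Delta b^k,\quad\Delta\lambda^k=\Gamma_ks^k .$$
Define
$$U_k=\|r^k\|_k^2-\|\sigma^k\|_k^2,\qquad K_k=\langle\Gamma_kr^k,\Delta b^k\rangle .$$
Our goal is $U_k=O(1/k)$.

Both $r^k$ and $s^k$ lie in $\mathcal S$, where $\|s\|_k^2\ge\|\sigma^k\|_k^2+\|s-\sigma^k\|_k^2$. Also $\langle\Delta\lambda^k,\Delta b^k\rangle\ge0$. Expanding $\|r^k\|_k^2$ therefore gives $\|s^k\|_k\le\|r^k\|_k$ and

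$$
\|r^k-\sigma^k\|_k^2\le U_k,\qquad\|s^k-\sigma^k\|_k^2+K_k\le U_k,\qquad\|\Delta b^k\|_k^2\le K_k. \tag{13}
$$

Fix $k$ and put $e=(\Gamma_{k+1}-\Gamma_k)r^{k+1}$. For $t\in[0,1]$, define $a,b,\mu,\lambda$ and $r=a-b$ by
$$\lambda\in\partial G(b),\qquad\lambda+\Gamma_kb=\lambda^k+\Gamma_kb^k+t\,\Gamma_kr^k,$$
$$-\mu\in\partial F(a),\qquad\mu=\lambda+\Gamma_kr+te .$$
Each line is a proximal step in the norm $\|\cdot\|_k$. So this is a well-defined, continuous, piecewise affine path from iterate $k$ to iterate $k+1$. Its derivatives satisfy

$$
\dot\lambda+\Gamma_k\dot b=\Gamma_kr^k,\qquad\dot\mu=\dot\lambda+\Gamma_k\dot r+e. \tag{14}
$$

By monotonicity, $m_G=\langle\dot\lambda,\dot b\rangle$ and $m_F=-\langle\dot\mu,\dot a\rangle$ are nonnegative. Define the dissipation
$$D(t)=\|\dot r\|_k^2+m_F+m_G,\qquad D_k=\int_0^1D(t)\,dt .$$
Then $\|r(t)-r^k\|_k^2\le D_k$, and (14) gives $D(t)=-\langle\Gamma_kr^k,\dot r\rangle-\langle e,\dot a\rangle$. Integrating, and using $r^{k+1}=s^k+\Delta a^k$, we get

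$$
\begin{aligned}
\Delta\big(\|r^k\|_k^2\big)&=\langle e,r^{k+1}\rangle+2\langle\Gamma_kr^k,\Delta r^k\rangle+\|\Delta r^k\|_k^2\\
&\le-D_k+\langle e,r^{k+1}-2\Delta a^k\rangle\\
&=-D_k+q_k(s^k)-q_k(\Delta a^k).
\end{aligned}
$$

Let $\xi=\Gamma_k^{-1}\dot\lambda=r^k-\dot b$. Its mean over $[0,1]$ is $s^k$. By (14),

$$
\|r^k\|_k^2-\|\xi\|_k^2=\|\dot b\|_k^2+2m_G,\qquad\int_0^1\big(\|\dot b\|_k^2+m_G\big)\,dt=K_k. \tag{15}
$$

Hence $\int\|\xi-s^k\|_k^2\le K_k$, and so $q_k(s^k)\le\int q_k(\xi)+K_k/k$. Moreover $\|\Delta a^k\|_k^2\le2U_k+2D_k$. Therefore

$$
\Delta\big(\|r^k\|_k^2\big)+D_k-\int_0^1q_k(\xi)\,dt\lesssim\frac{U_k+D_k}k. \tag{16}
$$

**Step 3: dissipation absorbs the change of metric.** For all but finitely many $t$, the point $b+\lambda$ stays locally in one piece $w\mapsto J_Gw+c_G$ of $\operatorname{prox}_G$. With $V_G=\operatorname{ran}J_G$ and $\dot w=\dot b+\dot\lambda$, we have
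$$b\in c_G+V_G,\qquad\dot b=J_G\dot w,\qquad\dot\lambda=(I-J_G)\dot w .$$
Diagonalizing $J_G$ shows that $|\Pi_{V_G}\dot\lambda|^2\lesssim m_G$. In the same way, $a\in c_F+V_F$ and $|\Pi_{V_F}\dot\mu|^2\lesssim m_F$.

Put $V=V_F+V_G$ and $\mathcal A(t)=c_F-c_G+V$. These affine spaces belong to a finite family $\mathfrak A$ that does not depend on $k$. Let
$$\eta(t)=\sqrt{D(t)}+\sqrt{D_k}+|e|,\qquad\zeta(t)=\eta(t)+\eta(t)^2/\gamma_{m,k}.$$
Since $|\Pi_Vx|\lesssim|\Pi_{V_F}x|+|\Pi_{V_G}x|$, the second equation of (14) gives $|\Pi_V\dot\lambda|\lesssim\eta$.

The point $r(t)-\dot b=\xi+r(t)-r^k$ belongs to $\mathcal A=\mathcal A(t)$. Applying (9) to it gives $|\Gamma_k(\xi-\sigma^k_{\mathcal A})|\lesssim\eta$. Since $\sigma_{\mathcal A}^k$ is bounded, summing over coordinates gives

$$
\sum_i(\Gamma_k)_{ii}\,\big|\xi_i^2-(\sigma^k_{\mathcal A})_i^2\big|\lesssim\zeta. \tag{17}
$$

Combining (17) with (15), we obtain

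$$
\int_0^1|\phi_{\mathcal A(t)}(k)-U_k|\,dt\lesssim K_k+\int_0^1\zeta\,dt. \tag{18}
$$

By (17) and (8), we also have $q_k(\xi)-q_k(\sigma^k_{\mathcal A})\lesssim\zeta/k$. Insert this and (12) into (16), and bound $\int|\phi_{\mathcal A(t)}|$ using (18) and $K_k\le U_k$. The result is
$$\Delta U_k+D_k\lesssim\frac1k\Big(U_k+D_k+\int_0^1\zeta\,dt\Big)+\frac1{k^2}.$$

We now use $k\gamma_{m,k}\to\infty$. For every $\epsilon>0$ and all large $k$, it gives $\zeta/k\le\epsilon\eta^2+1/(\epsilon k^2)$. Furthermore,
$$\int_0^1\eta^2\,dt\le6D_k+3|e|^2,\qquad|e|^2\le\frac{\|r^{k+1}\|_k^2}{k^2}\lesssim\frac{1+U_k+D_k}{k^2}.$$
Taking $\epsilon$ small, we conclude that

$$
\Delta U_k+\tfrac12D_k\lesssim\frac{U_k}k+\frac1{k^2}. \tag{19}
$$

Iterating and summing (19) gives, for large $n$,

$$
\max_{n\le k\le2n+1}U_k+\sum_{k=n}^{2n}D_k\lesssim U_n+\frac1n. \tag{20}
$$

**Step 4: the energy tends to zero.** The set
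$$\mathcal Z=\{(a,b,\nu)\mid-\nu\in\partial F(a),\ \nu\in\partial G(b)\}$$
is a finite union of polyhedra. By (T1), the map $(a,b,\nu)\mapsto a-b$ sends it onto $\mathcal S$. By (T5), the image of one of these polyhedra contains $\sigma^k$ for all large $k$.

Let $(a_*^k,b_*^k,\nu^k)$ be the least-norm point of that polyhedron with $a_*^k-b_*^k=\sigma^k$. It is piecewise affine in $\sigma^k$, so its coordinates are bounded and regular. By (10), the sequence
$$\delta_k=|\Delta a_*^k|+|\Delta b_*^k|+|\Delta\nu^k|$$
is summable.

All the points $\sigma^i$ with $i\ge k_0$ have the same normal cone to $\mathcal S$. Hence $-\Gamma_i\sigma^i$ is normal to $\operatorname{dom}F$ at $a_*^k$, and $\Gamma_i\sigma^i$ is normal to $\operatorname{dom}G$ at $b_*^k$. It follows that
$$\Big(a_*^k,\ b_*^k,\ \nu^k+\sum_{i=k_0}^k\Gamma_i\sigma^i\Big)\in\mathcal Z .$$
Put
$$\theta^k=\lambda^k-\nu^k-\sum_{i=k_0}^{k-1}\Gamma_i\sigma^i,\qquad\theta^+=\theta^k+\Gamma_k(s^k-\sigma^k).$$
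Since $\mu^k=\lambda^{k+1}+\Gamma_k\Delta b^k$, monotonicity at $a^k$ and at $b^{k+1}$ gives
$$\langle\theta^+,s^k-\sigma^k\rangle+\langle\Gamma_k\Delta b^k,a^k-a_*^k\rangle\le0 .$$
Substitute $a^k-a_*^k=(b^{k+1}-b_*^k)+(s^k-\sigma^k)$ and complete the squares:
$$|\Gamma_k^{-1/2}\theta^+|^2+\|b^{k+1}-b_*^k\|_k^2+\|r^k-\sigma^k\|_k^2\le|\Gamma_k^{-1/2}\theta^k|^2+\|b^k-b_*^k\|_k^2 .$$

Let $W_k$ be the right-hand side multiplied by $\gamma_{m,k}$. The matrices $\gamma_{m,k}\Gamma_k^{\pm1}$ are nonincreasing and at most $I$, and $\theta^{k+1}=\theta^+-\Delta\nu^k$. Thus
$$\sqrt{W_{k+1}}\le\sqrt{W_k-\gamma_{m,k}\|r^k-\sigma^k\|_k^2}+\delta_k .$$
So $W_k$ is bounded, and squaring gives $\sum_k\gamma_{m,k}\|r^k-\sigma^k\|_k^2<\infty$.

Since $\gamma_{m,k}\ge1/k$ eventually, the minimum of $\|r^k-\sigma^k\|_k$ over $n/2\le k\le n$ tends to zero. So does the minimum of $U_k$, because $\sigma^k$ is bounded. By (20), $U_k\to0$ and $D_k\to0$. In particular, $|e|\lesssim1/k$ from now on.

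**Step 5: the energy is $O(1/k)$ along a subsequence.** Define
$$Z_k=U_k+kD_k+\frac1k,\qquad\varepsilon_k=\sqrt{\frac{Z_k}k}+\frac{Z_k}{\sqrt{k\gamma_{m,k}}}.$$
Then $\int\eta^2\lesssim Z_k/k$, so $\int\zeta\lesssim\varepsilon_k$.

The triple $(u^k,y^{k+1},\Gamma_k\Delta b^k)$ belongs to $\mathcal T$, and $|\Gamma_k\Delta b^k|^2\le U_k\to0$. Lemma 7(a), (8) and (13) give
$$|b^k|\lesssim1+\sqrt{U_k/\gamma_{m,k}},\qquad|a^{k+1}|+|b^{k+1}|\lesssim1+\sqrt{Z_k/\gamma_{m,k}} .$$
The vectors $h^k=\Gamma_kr^k$ are bounded, and $|\Delta h^k|=|\Gamma_k\Delta r^k+e|\lesssim\sqrt{Z_k/k}$. Put $v_k=\langle h^k,b^k\rangle$. Since $\Delta v_k=K_k+\langle\Delta h^k,b^{k+1}\rangle$, we have

$$
|v_k|\lesssim1+\sqrt{kU_k},\qquad|\Delta v_k-K_k|\lesssim\varepsilon_k. \tag{21}
$$

Next consider the sum of two nonnegative Fenchel–Young gaps,
$$\beta_k=\big[F(a_*^k)+F^*(-\mu^k)+\langle\mu^k,a_*^k\rangle\big]+\big[G(b_*^k)+G^*(\lambda^k)-\langle\lambda^k,b_*^k\rangle\big].$$
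We estimate $\Delta\beta_k$ by moving first the reference point and then the multipliers.

Each inequality defining $\operatorname{dom}F$ has a regular nonnegative slack at $a_*^k$. This slack either has a positive limit or is eventually nonincreasing. So there is a small $c>0$ such that, whenever $k$ is large and $\delta_k>0$,
$$a_*^k-c\,\Delta a_*^k/\delta_k\in\operatorname{dom}F .$$
The Fenchel–Young inequality at this point gives $\langle\mu^k,\Delta a_*^k\rangle\lesssim\delta_k(1+\beta_k)$. Likewise $-\langle\lambda^k,\Delta b_*^k\rangle\lesssim\delta_k(1+\beta_k)$. By the Lipschitz property in (T1), moving the reference point increases the gap by $O(\delta_k(1+\beta_k))$.

We have $a^{k+1}\in\partial F^*(-\mu^{k+1})$, $b^{k+1}\in\partial G^*(\lambda^{k+1})$ and $\Delta\mu^k=\Gamma_ks^k+\Delta h^k$. So moving the multipliers then changes the gap by at most
$$-\langle\Gamma_ks^k,r^{k+1}-\sigma^{k+1}\rangle-\langle\Delta h^k,a^{k+1}-a_*^{k+1}\rangle=-\langle\Gamma_ks^k,r^k-\sigma^k\rangle+O(\varepsilon_k).$$
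Here we used $\|s^k\|_k\lesssim1$, $\|\Delta r^k\|_k\le\sqrt{D_k}$ and $|\Delta\sigma^k|\lesssim1/k$. Because $\|s^k\|_k\le\|r^k\|_k$,
$$\langle\Gamma_ks^k,r^k-\sigma^k\rangle+K_k=\|r^k\|_k^2-\langle\Gamma_ks^k,\sigma^k\rangle\ge\tfrac12U_k .$$
With (21), this gives

$$
\Delta(\beta_k-v_k)+\tfrac12U_k\lesssim\varepsilon_k+\delta_k(1+\beta_k). \tag{22}
$$

By (19), there is $c_1>0$ with $\Delta(kU_k)+\frac12kD_k\le c_1(U_k+1/k)$. Set
$$\mathcal L_k=\beta_k-v_k+\frac{kU_k}{4c_1}+c_2 ,$$
where (21) lets us choose $c_2$ so that $\mathcal L_k\ge1+\beta_k$. For every $\epsilon>0$ we have $\varepsilon_k\le\epsilon Z_k+1/(\epsilon k)$ for large $k$. Taking $\epsilon$ small in (22) yields, for some $c_3$,
$$\mathcal L_{k+1}\le(1+c_3\delta_k)\mathcal L_k-\tfrac18U_k+c_3/k .$$
If $kU_k\to\infty$, then eventually $\mathcal L_{k+1}\le(1+c_3\delta_k)\mathcal L_k-1/k$. A positive sequence cannot satisfy this when $\sum\delta_k<\infty$. Therefore $\liminf kU_k<\infty$.

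**Step 6: the energy cannot climb back.** Suppose that $kU_k$ is unbounded. By (20), there is $c_4\ge1$ such that, for all $R\ge1$ and large $n$,

$$
nU_n\le R\quad\Longrightarrow\quad\max_{n\le k\le2n+1}kU_k\le c_4R\quad\text{and}\quad\sum_{k=n}^{2n}Z_k\le c_4R. \tag{23}
$$

By (T5), each $k\phi_{\mathcal A}(k)$ with $\mathcal A\in\mathfrak A$ has a limit in $[-\infty,\infty]$. Take $R>1+\liminf kU_k$ so large that every finite limit has absolute value below $R/4$.

The sequence $kU_k$ passes infinitely often from below $R$ to above $c_4R$. Let $n$ be the last index with $nU_n\le R$ before such a passage ends. By (23),
$$R<kU_k\le c_4R\qquad\text{for }n<k\le2n .$$
If $n$ is large, every $k\phi_{\mathcal A}(k)$ is then at distance at least $R/2$ from $kU_k$. Using (18), (21), (23) and the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\frac R4&\le\sum_{k=n+1}^{2n}\min_{\mathcal A\in\mathfrak A}|\phi_{\mathcal A}(k)-U_k|\lesssim\sum_{k=n+1}^{2n}(K_k+\varepsilon_k)\\
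&\lesssim|v_{n+1}|+|v_{2n+1}|+\sum_{k=n+1}^{2n}\varepsilon_k\lesssim\sqrt R+\frac R{\sqrt{n\gamma_{m,n}}}.
\end{aligned}
$$

The hidden constants do not depend on $R$. Letting $n\to\infty$ along these indices gives $R\lesssim\sqrt R$, which is false for large $R$. Hence $U_k=O(1/k)$.

**Conclusion.** By (13), estimate (5) holds and $|\Gamma_k\Delta b^k|=O(k^{-1/2})$. By (8) and (11),
$$|s^k-\bar s|\lesssim(k\gamma_{m,k})^{-1/2}+\rho_k .$$
Lemma 7(b) now gives (6). ∎

## Appendix B. Proof of the fixed-penalty theorem

Each level sees the multipliers of the less important levels as a slowly moving parameter. The following lemma treats one level.

**Lemma 8.** *Let $R(w,\theta)$ take values in the space of $w$. Suppose that finitely many polyhedra cover the $(w,\theta)$-space, and that on each of them $R=Mw+N\theta+c$ with*

$$
\langle Mx,x\rangle\ge\tfrac34|Mx|^2\ \text{ for all }x,\qquad\operatorname{ran}N\subset\operatorname{ran}M. \tag{24}
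$$

*For $k\ge k_0$, let $0<\tau_k\le1$ and*
$$R^k=R(w^k,\theta^k),\qquad w^{k+1}=w^k-\tau_k(R^k+e^k),\qquad\pi_k=|e^k|+|\Delta\theta^k|/\tau_k .$$

*(a) There is $c_0$, depending only on $R$, such that*
$$\max_{k_0\le k\le n}|R^k|\le|R^{k_0}|+c_0\Big(1+\max_{k_0\le k\le n}\pi_k\Big).$$

*(b) Suppose that a vector $v$ lies in the range of $R(\cdot,\theta)$ for every $\theta$. If $\pi_k\to0$ and $\sum\tau_k=\infty$, then $\limsup|R^k|\le|v|$.*

*Proof.* The map $R$ is Lipschitz, and it is monotone in $w$. By (24), $\ker M=(\operatorname{ran}M)^\perp$, so $\Pi_{\ker M}R$ is constant on each piece. Let $\mathcal P$ be the finite set of these constants.

Follow the segment $(w^k-t\tau_kR^k,\theta^k)$ for $t\in[0,1]$. Let $M_t$ be the matrix of the current piece and $R(t)$ the value of $R$, and put $A_k^2=\int_0^1|M_tR^k|^2dt$. Since $\dot R=-\tau_kM_tR^k$, condition (24) gives
$$|R(t)-R^k|\le\tau_kA_k,\qquad|R(1)|^2\le|R^k|^2-\tfrac12\tau_kA_k^2 .$$
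Splitting $R^k$ along $\operatorname{ran}M_t$ and $\ker M_t$ gives $\operatorname{dist}(R^k,\mathcal P)\lesssim|M_tR^k|+|R(t)-R^k|$. After integration, and by the Lipschitz property,
$$\operatorname{dist}(R^k,\mathcal P)\lesssim A_k,\qquad|R^{k+1}-R(1)|\lesssim\tau_k\pi_k .$$
Since $\mathcal P$ is bounded, there are $c\in(0,1)$ and $c'$, depending only on $R$, with
$$|R^{k+1}|\le(1-c\tau_k)|R^k|+c'\tau_k(1+\pi_k).$$
This proves (a).

Under the assumptions of (b), $R^k$ and $A_k$ are bounded, and

$$
\Delta\big(|R^k|^2\big)\le-\tfrac12\tau_kA_k^2+o(\tau_k),\qquad|\Delta R^k|\le\tau_kA_k+o(\tau_k). \tag{25}
$$

So the upward jumps of $|R^k|$ tend to zero. For large $k$, it also decreases whenever it lies in a fixed compact interval containing no norm of an element of $\mathcal P$. It therefore crosses each such interval upward only finitely often, and so it converges. By (25), $\tau_kA_k^2\to0$ and hence $\Delta R^k\to0$.

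Fix $\epsilon>0$ and suppose that $\operatorname{dist}(R^k,\mathcal P)\ge2\epsilon$ for a large $k$. By (25) and $\sum\tau_k=\infty$, this distance later falls to $\epsilon$ or below. The steps $\tau_i$ taken until it first does so add up to at least a constant times $\epsilon$. During that time $|R^i|^2$ drops by at least a constant times $\epsilon^3$. This can happen only finitely often, so $\operatorname{dist}(R^k,\mathcal P)\to0$. Since $\Delta R^k\to0$, the sequence $R^k$ converges to some $R^\infty\in\mathcal P$.

With $T_k=\sum_{i=k_0}^{k-1}\tau_i$, we now have $w^k/T_k\to-R^\infty$ and $\theta^k/T_k\to0$. By (T3), applied on each piece, there are points $\hat w^k$ with $R(\hat w^k,\theta^k)=v$ and $|\hat w^k|\lesssim1+|\theta^k|$. Divide $\langle R^k-v,w^k-\hat w^k\rangle\ge0$ by $T_k$ and pass to the limit. This gives $\langle R^\infty-v,R^\infty\rangle\le0$, so $|R^\infty|\le|v|$. ∎

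With the fixed penalty $\gamma_1=1$, Algorithm 1 reads
$$a^k=\operatorname{prox}_F(b^k-\lambda^k),\qquad b^{k+1}=\operatorname{prox}_G(a^k+\lambda^k),\qquad\Delta\lambda^k=\Gamma_ks^k .$$

**Step 1: residuals with the upper levels frozen.** For $1\le j\le m$, writing $s=a-b$, consider

$$
\underset{a,\,b}{\text{minimize}}\quad F(a)+G(b)+\langle d,a\rangle+\langle\theta,s_{>j}\rangle+\tfrac12|s|^2\qquad\text{s.t.}\quad s_{\le j}=z. \tag{26}
$$

A minimizer exists exactly when $z$ is attainable and $-d\in\operatorname{dom}F^*+\operatorname{dom}G^*$. Necessity follows from the optimality conditions. For sufficiency, the condition on $d$ bounds the first three terms below by an affine function of $s$, and (T1) applies.

By strict convexity in $s$, all minimizers share one residual, denoted $\Sigma_j(z,\theta,d)$. The map $\Sigma_j$ is single-valued, its domain is convex, and its graph is a finite union of polyhedra. It is therefore globally Lipschitz. Put
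$$\hat s^{(j)}(\theta)=\Sigma_j(\bar s_{\le j},\theta,0),$$
so that $\hat s^{(m)}=\bar s$.

**Step 2: the first level.** Let $\Pi_1$ be the projector onto the level-1 coordinates. We view $\theta$ as a vector whose level-1 block is zero. With $b=\operatorname{prox}_G(w)$ and $\nu=w-b$, define
$$R_1(w,\theta)=w-\operatorname{prox}_F(b-\Pi_1\nu-\theta)-\Pi_1\nu-\theta .$$
Set $w^{k+1}=a^k+\lambda^k$ and $\nu^{k+1}=w^{k+1}-b^{k+1}=\lambda^k+s^k$. Since $\gamma_1=1$, we have $\nu_1^k=\lambda_1^k$ for $k\ge1$. Hence $w^{k+1}=w^k-R_1^k$, where $R_1^k=R_1(w^k,\lambda^k_{>1})$. Firm nonexpansiveness of $\operatorname{prox}_G$ gives

$$
|R_1^k|^2\ge|\Delta b^k|^2+|\Delta\nu^k|^2\ge|\Delta b^k|^2+|s_1^k|^2. \tag{27}
$$

We check (24) on a piece with matrices $J_F$ and $J_G$. For a direction $\dot w$, put
$$\dot b=J_G\dot w,\quad\dot\nu=\dot w-\dot b,\quad x=\dot b-\Pi_1\dot\nu,\quad\dot a=J_Fx,\quad\dot\alpha=x-\dot a .$$
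Then $M\dot w=(\dot b-\dot a)+(I-\Pi_1)\dot\nu$ and $N\theta=-(I-J_F)\theta$. Expanding the squares gives
$$|\dot w|^2-|\dot w-M\dot w|^2=|\dot a-\dot b|^2+|(I-\Pi_1)\dot\nu|^2+2\langle\dot a,\dot\alpha\rangle+2\langle\dot b,\dot\nu\rangle .$$
All four terms on the right are nonnegative, and the first two add up to at least $\frac12|M\dot w|^2$. This proves the first condition in (24).

If $M\dot w=0$, all four terms vanish. Then $\dot a=\dot b$, $\dot\nu=\Pi_1\dot\nu=-\dot\alpha$ and $J_F(I-J_F)x=0$. The last equation says that $(I-J_F)\dot a=0$ and $J_F\dot\alpha=0$. So $(I-J_F)\dot w=\Pi_1\dot\nu$, which is orthogonal to every $\theta$. Thus $\operatorname{ran}N\perp\ker M$, which is the second condition.

Finally, fix $\theta$ and let $(a,b)$ solve (26) with $j=1$, $z=\bar s_1$ and $d=0$. By (T1), there is $\nu$ with
$$-\nu\in\partial F(a),\qquad\nu\in\partial G(b),\qquad\nu_{>1}=\theta+s_{>1}.$$
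The definition of $\bar s_1$ makes $-\Pi_1\bar s$ normal to $\operatorname{dom}F$ at $a$. Since $b-\Pi_1\nu-\theta=a-\nu-\Pi_1\bar s$, its image under $\operatorname{prox}_F$ is $a$. Hence $R_1(b+\nu,\theta)=-\Pi_1\bar s$, and Lemma 8 applies with $|v|=|\bar s_1|$.

**Step 3: the other levels.** For $j\ge2$, define
$$R_j(\lambda_j,\lambda_{>j})=-\hat s_j^{(j-1)}(\lambda_{\ge j}),\qquad R_j^k=R_j(\lambda_j^k,\lambda^k_{>j}).$$
The blocks $j,\dots,m$ of $\hat s^{(j-1)}(\lambda_{\ge j})$ form the proximal point of $p(\bar s_{<j},\cdot)$ at $-\lambda_{\ge j}$. By (T2), on each piece $[M\ \ N]$ is a block row of a symmetric matrix between $0$ and $I$. This implies (24).

For any $\lambda_{>j}$, choosing $\lambda_j$ to be a multiplier of the constraint $s_j=\bar s_j$ in (26) gives $R_j=-\bar s_j$. The multiplier update can be written as
$$\lambda_j^{k+1}=\lambda_j^k-\gamma_{j,k}(R_j^k+e_j^k),\qquad e_j^k=\hat s_j^{(j-1)}(\lambda^k_{\ge j})-s_j^k .$$
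So Lemma 8 applies for large $k$, with $\tau_k=\gamma_{j,k}$ and $|v|=|\bar s_j|$.

**Step 4: boundedness of the residuals.** Put $Y_j^k=(|R_j^k|^2-|\bar s_j|^2)^{1/2}$. By (27) and the least-norm property of each $\bar s_j$, these numbers are real and satisfy
$$(Y_1^k)^2\ge|\Delta b^k|^2+|s_1^k-\bar s_1|^2,\qquad Y_j^k\ge|\hat s_j^{(j-1)}(\lambda^k_{\ge j})-\bar s_j|\quad(j\ge2).$$

The optimality conditions of the two subproblems are $-\nu^{k+1}-\Delta b^k\in\partial F(a^k)$ and $\nu^{k+1}\in\partial G(b^{k+1})$. They show that $s^k=\Sigma_1(s_1^k,\lambda^k_{>1},\Delta b^k)$. Similarly, $\hat s^{(j-1)}(\lambda_{\ge j})=\Sigma_j(\hat s^{(j-1)}_{\le j},\lambda_{>j},0)$. Since the maps $\Sigma_j$ are Lipschitz, telescoping gives

$$
|s^k-\hat s^{(j)}(\lambda^k_{>j})|\lesssim\sum_{i\le j}Y_i^k. \tag{28}
$$

The perturbation $\pi_{j,k}$ of Lemma 8 at level $j$ therefore satisfies

$$
\pi_{j,k}\lesssim\sum_{i<j}Y_i^k+\rho_k|s^k|. \tag{29}
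$$

Let $B_n=\max_{k_0\le k\le n}|s^k|$ and $\bar\rho=\sup_{k\ge k_0}\rho_k$. Apply Lemma 8(a) and (29) for $j=1,\dots,m$ in turn, and then (28) with $j=m$. This gives
$$B_n\le c(k_0)+c'\bar\rho\,B_n ,$$
where $c'$ depends on neither $k_0$ nor $n$. For large $k_0$ we have $c'\bar\rho\le\frac12$. Hence $(s^k)$ is bounded.

**Conclusion.** Each series $\sum_k\gamma_{j,k}$ diverges, and now $\rho_k|s^k|\to0$. If $Y_i^k\to0$ for all $i<j$, then $\pi_{j,k}\to0$ by (29), and $Y_j^k\to0$ by Lemma 8(b). By induction, every $Y_j^k$ tends to zero.

Thus $\Delta b^k\to0$, and $s^k\to\bar s$ by (28). Since $(u^k,y^{k+1},\Delta b^k)\in\mathcal T$, Lemma 7(b) completes the proof of Theorem 4. ∎

## Appendix C. Additional details on the toy example

**The iteration.** Put $\ell^k=\kappa\lambda_m^k$. On problem (7), Algorithm 1 with ranked penalties becomes
$$(1+\omega_k)u^k=y_1^k-\lambda_1^k-\ell^k,\qquad\ell^{k+1}=\ell^k+\omega_ku^k,$$
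$$y_1^{k+1}=\operatorname{Proj}_{[-1,1]}(u^k+\lambda_1^k),\qquad\lambda_1^{k+1}=u^k+\lambda_1^k-y_1^{k+1}.$$

The state $(y_1^k,\lambda_1^k,\ell^k)$ is never zero. Indeed, these equations give $y_1^{k+1}+\lambda_1^{k+1}+\ell^{k+1}=y_1^k$, so a zero state at time $k+1$ forces $y_1^k=0$. Then $\lambda_1^k=0$, because a nonzero $\lambda_1^k$ requires $|y_1^k|=1$. It follows that $u^k=0$ and $\ell^k=0$. Going back to $k=0$ contradicts $y_1^0\ne0$.

**Proof of Proposition 6.** Suppose that $u^k\to0$. Since
$$|\lambda_1^{k+1}|\le\max\big(0,\ |\lambda_1^k|+|u^k|-1\big),$$
we eventually have $\lambda_1^k=0$ and $y_1^{k+1}=u^k$. Then $v^k:=u^k-u^{k-1}$ equals $-\ell^{k+1}$, so $(u^k,v^k)\ne0$, and
$$u^{k-1}=u^k-v^k,\qquad v^{k-1}=v^k+\omega_ku^k .$$

By assumption, $\omega_k$ eventually decreases to zero. So the quantity
$$Q_k=(u^k)^2+(v^k)^2/\omega_k-\tfrac32u^kv^k$$
is positive for large $k$. Substitute the two relations above into $Q_{k-1}$ and use $1/\omega_{k-1}\le1/\omega_k-3$. Dropping the index $k$ on the right, we get
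$$Q_k-Q_{k-1}\ge\tfrac12\omega u^2+\tfrac12v^2+\tfrac92\omega uv+3\omega^2u^2 .$$
This is nonnegative once $\frac92\sqrt\omega\le1$. Hence $Q_k$ stays bounded away from zero.

On the other hand, let $\bar u_k=\sup_{i\ge k}|u^i|$. For large $k$ we have $|v^{k+i}-v^k|\le i\omega_k\bar u_k$. Since $u^{k+n}-u^k=\sum_{i=1}^nv^{k+i}$, it follows that
$$|v^k|\le(2/n+n\omega_k)\,\bar u_k .$$
Taking $n=\lceil\omega_k^{-1/2}\rceil$ gives $|v^k|\le4\sqrt{\omega_k}\,\bar u_k$. Thus $Q_k\to0$, a contradiction. ∎

**Proof of Theorem 3(ii).** By (T5), if $k\gamma_{m,k}$ does not tend to infinity, it has a finite limit $L\ge0$. The derivative of the regular function $1/\gamma_{m,k}$ also has a limit. By l'Hôpital's rule, that limit equals $1/L\in(0,\infty]$.

Hence $1/\gamma_{m,k}-1/\gamma_{m,k-1}$ is eventually bounded below by a positive constant. For $\kappa$ small enough, Proposition 6 applies to the feasible linear program (7). ∎
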